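# The Ericson Transition for General Spectra: Level Compressibility and the Spectral Form Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study resonance scattering with independent Gaussian channel couplings in all three Dyson classes, without assuming random-matrix level statistics. The level count may deviate from a uniform density by any sublinear power. The coupling strengths are bounded and at most polynomially small in the overlap parameter $\Xi$. We prove that Ericson's Gaussian law, with the Hauser–Feshbach variance and the Weisskopf width, holds for every such spectrum. For stationary spectra obeying the power bound in all moments, we compute the leading deviation from the exact Heidelberg distribution, on smooth test functions, in terms of the spectral form factor. If the counting fluctuations are at most Poissonian, the two distributions agree to order $1/\Xi$ exactly when the level compressibility vanishes. If the fluctuation exponent is below $1/4$, they agree to order $1/\Xi^2$ exactly when the form factor has the Wigner–Dyson ramp.

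## I. Introduction

Cross sections become erratic functions of energy when many channels are open and resonances overlap strongly. Ericson predicted this for nuclei [1], and it has since been seen in atoms, mesoscopic conductors and microwave networks [2,3]. The inelastic amplitudes are then Gaussian and the cross sections exponentially distributed. The transition is controlled by $\Xi=\sum_cT_c/2\pi$, where the $T_c$ are the transmission coefficients.

In the Heidelberg approach, the Hamiltonian is drawn from the Gaussian ensemble of index $\beta=1,2$ or $4$. The distribution of an inelastic amplitude is then known exactly [4,5]. Köhnes, Che, Dietz and Guhr expanded it in $1/\Xi$ for $\beta=2$ [6], and Köhnes and Guhr did so for $\beta=4$ and $\beta=1$ [7,8]. They obtained the Gaussian and its first correction, and found the transition to be very fast.

These calculations combine two inputs, Gaussian couplings and Wigner–Dyson levels. We ask which features of the transition depend on the second input, and can therefore serve as evidence of spectral chaos.

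Several earlier works bear on this question. Brink and Stephen argued for the Gaussian by the central limit theorem [9]. Agassi, Weidenmüller and Mantzouranis obtained it diagrammatically, neglecting level fluctuations [10]. Gorin and Seligman compared Poisson and chaotic levels in a rescaled Breit–Wigner approximation [11]. Kharkov and Sokolov related elastic enhancement to level correlations at weak coupling [12], and numerical studies appear in [13]. For one channel, Aizenman and Warzel proved that the Cauchy law of the $K$ matrix is insensitive to level statistics [14]. We know of no earlier controlled treatment of the many-channel transition for general spectra.

We establish three results, under the assumptions of Sec. II. First, Ericson's law holds for each individual spectrum of uniform density (Theorem 1). Second, the leading deviation from the Heidelberg distribution is an explicit functional of the form factor (Theorem 2). Third, this gives necessary and sufficient conditions for universality at orders $1/\Xi$ and $1/\Xi^2$ (Theorem 3).

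The method is to regard the spectrum as a displaced picket fence. A weighted resolvent bound shows that the amplitude distribution is smooth in the displacement. Its Gaussian approximation, obtained by a cavity argument of Marchenko–Pastur type [15], may therefore be differentiated. A random relabelling of the levels nearly cancels the mean displacement. This lets us resolve effects much smaller than the error of the Gaussian approximation itself.

## II. Ericson transition for a general spectrum

### A. The model

Let $H=\operatorname{diag}(E_j)_{j\in\mathbb Z}$, with energies measured in mean level spacings. The couplings to $M$ channels are $W_{jc}=\sqrt{x_c}\,g_{jc}/\pi$. The $g_{jc}$ are independent isotropic real, complex or quaternion Gaussians with $\mathbb E|g_{jc}|^2=1$, independent of $H$. By their rotation invariance, taking $H$ diagonal is no restriction.

Quaternions are represented by $2\times2$ matrices. Put $\alpha=2$ for $\beta=4$ and $\alpha=1$ otherwise, and write $\operatorname{Tr}=\alpha^{-1}\operatorname{tr}$. The scattering matrix is

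$$S(E)=1-2\pi iW^\dagger(E-H+i\pi WW^\dagger)^{-1}W=\frac{1-iK}{1+iK},\qquad K=\pi W^\dagger(E-H)^{-1}W. \tag{1}$$

Write $x=\operatorname{diag}(x_c)$ and

$$s_c=\frac{1-x_c}{1+x_c},\qquad T_c=1-s_c^2,\qquad \Xi=\frac1{2\pi}\sum_cT_c,\qquad n=\sum_c\frac{x_c}{1+x_c}.$$

Throughout, $\Xi\to\infty$ and the couplings are *admissible*: for some fixed $X$,

$$\Xi^{-X}\le x_c\le X\quad\text{for all }c. \tag{2}$$

Then $n$, $\Xi$ and $\sum_cx_c$ are comparable, and $M$ is polynomially bounded in $n$.

We consider two kinds of spectra, each with an exponent $0\le h<1$. Degenerate levels are allowed.

**(D)** A deterministic sequence with $|E_j-j|\le C(1+|j|)^h$.

**(S)** A stationary point process of intensity one with $\mathbb E|\nu(L)|^p\le C_p(1+|L|)^{hp}$ for all $p$ and $L$. Here $\nu(L)$ is the signed number of levels between $0$ and $L$, minus $L$.

Poisson levels satisfy (S) with $h=1/2$, and a uniformly shifted picket fence satisfies it with $h=0$. By (19) below, (S) implies (D) almost surely with any larger exponent. The *form factor* of a stationary spectrum is the even measure $\kappa$ defined by

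$$\mathbb E\,\nu(L)^2=\int\Big(\frac{\sin\pi L\tau}{\pi\tau}\Big)^2\kappa(d\tau). \tag{3}$$

It has no atom at zero because $h<1$. Integrating (3) over $0\le L\le1$ gives $\int\min(1,\tau^{-2})\,\kappa(d\tau)\le C$.

The sum over levels in $K$ is taken symmetrically. Its mean converges by (D), and its fluctuating part converges because $\sum_{|E_j|>1}E_j^{-2}<\infty$. Truncation by label and truncation by energy give the same limit. At a level, $S$ is defined by continuity.

Under (S), the $T_c$ are exactly the transmission coefficients. Indeed, $\mathbb ES(z)$ is analytic and translation invariant in the upper half plane, hence constant. Since $K(iy)\to-ix$ in probability as $y\to\infty$, bounded convergence gives $\mathbb ES=\operatorname{diag}(s_c)$.

For $a\ne b$ we study the rescaled amplitude

$$Z_{ab}(E)=\sqrt{\frac{2\pi\alpha\Xi}{T_aT_b}}\;S_{ab}(E), \tag{4}$$

where one spin component is meant if $\beta=4$. A *test function* is a smooth function on $\mathbb C$ all of whose derivatives grow at most polynomially. By unitarity $|Z_{ab}|\le n^C$, so events of superpolynomially small probability can be ignored.

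The *Heidelberg distribution*, with average $\mathbb E_{\rm H}$, is the law of (1) when $K=x^{1/2}K_0x^{1/2}$ and $(1-iK_0)/(1+iK_0)$ belongs to the circular ensemble. This is the Poisson kernel, the fixed-energy law of the Heidelberg approach [16].

### B. A weighted resolvent bound

We set $E=0$ and truncate to $-N<j\le N$. All estimates are uniform in sufficiently large $N$, and $N\to\infty$ is taken first. The Hilbert–Schmidt norm is denoted by $\|\cdot\|_2$.

Fix $\vartheta$ with $\max(h,\frac12)<\vartheta<1$, and write

$$E_j=j-\tfrac12+u_j,\qquad \omega_j=n^{1-\vartheta}(n+|j|)^\vartheta,\qquad \|u\|=\sup_j\frac{|u_j|}{\omega_j},\qquad \Lambda=\operatorname{diag}(\omega_j^{1/2}).$$

Since $\sum_j\omega_j^{-2}\le C/n$, Hölder's inequality for Schatten norms gives, for any matrix $Q$,

$$\|Q\|\le n^{-1}\|\Lambda Q\Lambda\|,\qquad \|Q\|_2\le Cn^{-1/2}\|\Lambda Q\Lambda\|. \tag{5}$$

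Let $Y$ be $gx^{1/2}$ with a bounded number of channels deleted, and put

$$R_u=(i\pi H+YY^\dagger)^{-1}.$$

**Lemma 1.** *There are $C,c,\delta>0$ such that, with probability $1-O(e^{-cn})$,*

$$\|\Lambda R_u\Lambda\|+|\operatorname{Tr}R_u|\le C$$

*simultaneously for all complex $u$ with $\|u\|\le2\delta$.*

*Proof.* First take $u=0$. Let $\Pi$ project onto $|j-\frac12|\le c_0n$, and put $D=(1-\Pi)(i\pi H)^{-1}$. Then

$$\operatorname{Tr}D=0,\qquad \|\Lambda D\Lambda\|+\|\Lambda D\|_2+\sqrt n\,\|\Lambda D\|\le C.$$

For small $c_0$, we claim that with the stated probability

$$\|\Lambda DY\|+\|DY\|_2+\|Y^\dagger DY\|\le C,\qquad \Pi YY^\dagger\Pi\ge cn\,\Pi. \tag{6}$$

Chevet's inequality and Gaussian concentration [17] give, for fixed matrices $Q_1,Q_2$,

$$\big(\mathbb E\|Q_1gQ_2\|^p\big)^{1/p}\le C\big(\|Q_1\|\|Q_2\|_2+\|Q_1\|_2\|Q_2\|+\sqrt p\,\|Q_1\|\|Q_2\|\big). \tag{7}$$

With $p=n$, this bounds $\|\Lambda DY\|$ in $L^p$. The same bound holds for $\|DY\|_2$, which has mean $O(1)$ and Lipschitz constant $O(1/n)$ in $g$.

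The matrix $Y^\dagger DY$ has mean zero. If $Y'$ is an independent copy of $Y$, then $Y^\dagger DY-Y'^\dagger DY'$ has the law of $Y^\dagger DY'+Y'^\dagger DY$. Jensen's inequality and (7), conditioned on $Y'$, thus bound $\|Y^\dagger DY\|$ in $L^p$. Markov's inequality gives the first part of (6).

For a fixed unit vector $\psi$, Bernstein's inequality shows that $\|Y^\dagger\psi\|^2$ deviates from its mean by more than a quarter of that mean with probability at most $2e^{-c_1n}$. A $1/4$-net of the unit sphere in the range of $\Pi$ has at most $e^{Cc_0n}$ points. This proves the second part of (6) for small $c_0$.

Now assume (6), let $(i\pi H+YY^\dagger)\psi=\Lambda y$, and put $\phi=Y^\dagger\psi$. The real part of the scalar product with $\psi$ gives $\|\phi\|^2\le\|\Lambda\psi\|\|y\|$. Moreover,

$$(1-\Pi)\psi=D(\Lambda y-Y\phi),\qquad Y^\dagger\Pi\psi=\phi-Y^\dagger D\Lambda y+Y^\dagger DY\phi.$$

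By (6), $\|\Lambda\psi\|\le C(\|y\|+\|\phi\|)$, and hence $\|\Lambda\psi\|\le C\|y\|$. So $R=R_0$ exists and $\|\Lambda R\Lambda\|\le C$.

Next we use the identities

$$RYY^\dagger R^\dagger=R^\dagger YY^\dagger R=\tfrac12(R+R^\dagger),\qquad (1-\Pi)R=D-DYY^\dagger R.$$

The first gives $\|\Pi RY\|_2\le C$. The second gives $\|(1-\Pi)RY\|_2\le\|DY\|_2$, because $1-2Y^\dagger RY$ is unitary. Thus $\|Y^\dagger R\|_2=\|RY\|_2\le C$. Using the second identity again, we get $\|\Lambda R\|_2+|\operatorname{Tr}R|\le C$. The same argument for $R^\dagger$ gives $\|R\Lambda\|_2\le C$.

Finally, put $\hat u=\operatorname{diag}(u_j/\omega_j)$. Then

$$R_u=R-i\pi R\Lambda\,\hat u\,(1+i\pi\Lambda R\Lambda\hat u)^{-1}\Lambda R,$$

which proves the lemma for small $\delta$. ∎

Cauchy's estimates now give, for $\|u\|\le\delta$ and every direction $v$ with $\|v\|\le1$,

$$\|\Lambda\,\partial_v^rR_u\,\Lambda\|+|\partial_v^r\operatorname{Tr}R_u|\le C_r. \tag{8}$$

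## III. Derivation of the Gaussian law

Fix a finite set $O$ of observed channels, and let $u$ be real with $\|u\|\le\delta$. From now on $R=R_u$ has the channels in $O$ deleted, and $R^{(c)}$ has channel $c$ deleted as well. Let $\Omega$ be the event that Lemma 1 holds for all these resolvents. It has probability $1-O(e^{-cn})$ and depends neither on $u$ nor on the observed columns $g_O$.

We write $U=O_*(r)$ if $\|U1_\Omega\|_{L^p}\le C_pr$ for every $p$. We repeatedly use that $g_c^\dagger Qg_d-\delta_{cd}\operatorname{Tr}Q$ has $L^p$ norm at most $C_p\|Q\|_2$ for fixed $Q$.

### A. Reduction to a bilinear form

Put

$$m=\operatorname{Tr}R,\qquad k=g_O^\dagger Rg_O,\qquad \rho_c(m)=\frac{1+x_c}{1+x_cm}.$$

Both $m$ and $k$ have nonnegative Hermitian part, and $k-m=O_*(n^{-1/2})$. Restricting diagonal matrices to $O$, the resolvent identity gives $S_{OO}=1-2x^{1/2}k(1+xk)^{-1}x^{1/2}$. Hence

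$$T^{-1/2}\Big(S_{OO}-\frac{1-xm}{1+xm}\Big)T^{-1/2}=-\tfrac12\,\rho\,(k-m)(1+xk)^{-1}(1+x). \tag{9}$$

Here $\|(1+xk)^{-1}\|\le1+X\|k\|$, because

$$(1+xk)^{-1}=1-x^{1/2}(1+x^{1/2}kx^{1/2})^{-1}x^{1/2}k.$$

It follows that

$$Z_{ab}=-\sqrt{\pi\alpha\Xi/2}\;\rho_a\rho_b\,g_a^\dagger Rg_b+O_*(n^{-1/2}). \tag{10}$$

### B. Three traces

We need $\operatorname{Tr}R$, $\operatorname{Tr}RR^\dagger$ and $\operatorname{Tr}R^2$. Define

$$\eta(m)=\sum_c\frac{x_c}{1+x_cm},\qquad \mu_u(z)=\sum_j\frac1{z+i\pi E_j}.$$

Note that $\eta(1)=n$ and $\mu_0(z)=\tanh z$.

For $\operatorname{Re}m\ge0$ and $|m|\le C$, the point $z=\eta(m)$ satisfies $\operatorname{Re}z\ge cn$ and $|z|\le Cn$. After decreasing $\delta$, we have $|z+i\pi E_j|\ge c(n+|j|)$ for such $z$, even for complex $u$. Therefore

$$n^r\,|\partial_z^r(\mu_u(z)-1)|\le C_r(\|u\|+e^{-cn}). \tag{11}$$

For small $\delta$, the map $m\mapsto\mu_u(\eta(m))$ is thus a contraction of this half disc. Its fixed point $m_*(u)$ is close to one and holomorphic in $u$.

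For $c\notin O$, put $k_c=g_c^\dagger R^{(c)}g_c$. This is a scalar also for $\beta=4$, by self-duality. The difference $R-R^{(c)}$ has rank at most two and norm $O(1/n)$. Consequently

$$k_c=m+O_*(n^{-1/2}),\qquad g_c^\dagger R=\frac{g_c^\dagger R^{(c)}}{1+x_ck_c}. \tag{12}$$

On the unobserved channels, let $A=x^{1/2}(1-Y^\dagger RY)x^{1/2}$. Then $A_{cc}=x_c/(1+x_ck_c)$, so $\operatorname{Tr}A=\eta(m)+O_*(\sqrt n)$.

Let $A^{(j)}$ be the same matrix with level $j$ deleted. By continuity we may assume that no level is zero. Both matrices have norm at most $X$ and Hilbert–Schmidt norm $O(\sqrt n)$, and their difference has rank at most two. If $g_{j\cdot}$ is the unobserved part of row $j$, Schur's formula gives

$$R_{jj}^{-1}=i\pi E_j+g_{j\cdot}A^{(j)}g_{j\cdot}^\dagger=i\pi E_j+\eta(m)+d_j,\qquad d_j=O_*(\sqrt n).$$

Summing over $j$ and using the Cauchy–Schwarz inequality,

$$|m-\mu_u(\eta(m))|\le C\|R\|_2\Big(\sum_j\frac{|d_j|^2}{(n+|j|)^2}\Big)^{1/2}=O_*(n^{-1/2}),$$

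up to a truncation error that vanishes as $N\to\infty$. The contraction property yields

$$m=m_*(u)+O_*(n^{-1/2}). \tag{13}$$

For the second trace, we allow two energies $E,E'$ at which the bounds of Lemma 1 hold. The corresponding resolvents satisfy

$$R+R'^\dagger=R'^\dagger\big(2YY^\dagger-i\pi(E-E')\big)R.$$

Take the trace, apply (12), and use $g_c^\dagger R^{(c)}R'^{(c)\dagger}g_c=\operatorname{Tr}RR'^\dagger+O_*(n^{-3/2})$. This gives

$$m+\overline{m'}=\Big[\sum_c\frac{2x_c}{(1+x_cm)(1+x_c\overline{m'})}-i\pi(E-E')\Big]\operatorname{Tr}RR'^\dagger+O_*(n^{-1/2}). \tag{14}$$

For the third trace we use a standard interpolation inequality of Landau–Kolmogorov type.

**Lemma 2.** *Let $\varphi$ be a smooth Banach-valued function on a fixed interval around zero. If $\|\varphi\|\le b\le1$ and $\|\varphi^{(r)}\|\le C_r$ for all $r$, then $\|\varphi'(0)\|+\|\varphi''(0)\|\le C_\varepsilon b^{1-\varepsilon}$ for every $\varepsilon>0$.*

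*Proof.* The Taylor polynomial of degree $r-1$ is $O(b)$ for $|t|\le cb^{1/r}$. Its $l$th coefficient is therefore $O(b^{1-l/r})$. Take $r$ large. ∎

The constant direction $v_j=n$ has norm one, and $\partial_vm=-i\pi n\operatorname{Tr}R^2$. Apply Lemma 2 in $L^p$ to $(m-m_*)1_\Omega$, using (8) and (13). Differentiating the fixed-point equation, we find for $\|u\|\le\delta/2$

$$n\operatorname{Tr}R^2=\theta_*(u)+O_*(n^{-1/2+\varepsilon}),\qquad \theta_*=\frac{-n\,\mu_u'(\eta(m_*))}{1-\mu_u'(\eta(m_*))\,\eta'(m_*)}. \tag{15}$$

### C. The limit process

**Theorem 1.** *Let the spectrum satisfy (D) and let the couplings be admissible. As $\Xi\to\infty$, any fixed number of the processes $t\mapsto Z_{ab}(\Xi t)$ with $a<b$, counting spin components separately, converge to independent centred circular Gaussian processes with covariance*

$$\mathbb E\,\zeta(t)\overline{\zeta(t')}=\frac1{1-i(t-t')}.$$

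*Convergence holds for the finite-dimensional distributions and all their moments.*

*Proof.* At $E=\Xi t$, subtract $E$ from the levels and the nearest integer from their labels. The displacement then has norm $O(n^{h-1})$. The resulting asymmetry of the truncation contributes only $O(n/N)$ to $\operatorname{Tr}D$ and $\mu_0$.

By (13) and (15), $m\to1$ and $n\operatorname{Tr}R^2\to0$. For $t\ne t'$, the resolvent identity gives

$$n\operatorname{Tr}RR'=\frac{n(m-m')}{i\pi(E-E')}\to0.$$

By (14), $(\pi\Xi/2)\operatorname{Tr}RR'^\dagger\to1/(1-i(t-t'))$.

Condition on the unobserved channels. Wick's rule and these limits give the asserted covariances of the forms in (10). Their pseudo-covariances are multiples of $n\operatorname{Tr}RR'$ and tend to zero.

Any real linear combination of their real and imaginary parts is a centred Gaussian quadratic form. By (5), its matrix has Hilbert–Schmidt norm $O(1)$ and operator norm $O(n^{-1/2})$. Its cumulant of order $r\ge3$ is therefore $O(n^{1-r/2})$. ∎

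## IV. Corrections due to the level statistics

### A. Differentiating the Gaussian approximation

Take $O=\{a,b\}$ and a test function $f$. Let $F(u)=\mathbb E_g[f(Z_{ab})1_\Omega]$, where only the couplings are averaged.

Every derivative $\partial_v^r(k-m)$ is a centred quadratic form with matrix $\partial_v^rR$. It is $O_*(n^{-1/2})$ by (5) and (8). Differentiating the exact formula (9) therefore gives $|\partial_v^rF|\le C_r$ for real $u,v$ with $\|u\|\le\delta$ and $\|v\|\le1$.

Let $G(V,P)$ be the mean of $f$ for a centred complex Gaussian with variance $V$ and pseudo-variance $P$. Write $\partial,\bar\partial$ for the Wirtinger derivatives and $\Delta=\partial\bar\partial$. Differentiating $G$ in $V$, $P$ or $\bar P$ inserts $\Delta$, $\frac12\partial^2$ or $\frac12\bar\partial^2$, respectively, in front of $f$.

Given $R$ and $g_b$, the main term of (10) is Gaussian. Its variance and pseudo-variance are quadratic forms in $g_b$. Up to $O_*(n^{-1/2})$, they equal

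$$\frac{\pi\Xi}2|\rho_a\rho_b|^2\operatorname{Tr}RR^\dagger\qquad\text{and}\qquad\delta_{\beta1}\frac{\pi\Xi}2\rho_a^2\rho_b^2\operatorname{Tr}R^2.$$

Put $w_c=T_c/2\pi\Xi$ and $q=\pi\Xi/2n$. Evaluating the $\rho_c$ at $m_*$, define

$$V_*=\frac{|\rho_a\rho_b|^2\operatorname{Re}m_*}{\sum_cw_c|\rho_c|^2},\qquad P_*=\delta_{\beta1}\,q\,\rho_a^2\rho_b^2\,\theta_*,\qquad F_*(u)=G(V_*,P_*). \tag{16}$$

For small $\delta$, the pair $(V_*,P_*)$ is close to $(1,0)$, and all derivatives of $F_*$ are bounded. By (13)–(15),

$$\Phi(u):=F(u)-F_*(u)=O(n^{-1/2+\varepsilon}),\qquad\|u\|\le\delta/2. \tag{17}$$

Apply Lemma 2 to $\Phi$ along lines. After renaming $\varepsilon$, we obtain for $\|u\|\le\delta/4$

$$\Phi(u)=\Phi(0)+\Phi'(0)u+O(n^{-1/2+\varepsilon}\|u\|^2),\qquad\|\Phi'(0)\|\le Cn^{-1/2+\varepsilon}. \tag{18}$$

The functional $\Phi'(0)$ is given by an absolutely convergent sum over $j$, so it commutes with averaging over $u$. The constant $\Phi(0)$ is the same for all spectra.

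### B. Relabelling the levels

Assume (S). First label the levels in increasing order with $E_0\le0<E_1$. For $j\ge1$, the event $E_j>j+t$ forces $|\nu(j+t)|\ge t$. The opposite deviation and the case $j\le0$ are similar. Markov's inequality gives

$$\|u_j\|_{L^p}\le C_p(1+|j|)^h. \tag{19}$$

Because the intensity is one, for every integer $L\ge1$,

$$\mathbb E\sum_{j\ge1}(L-E_j)_+=\frac{L^2}2=\sum_{j=1}^L\big(L-j+\tfrac12\big).$$

Consequently

$$\sum_{j=1}^L\mathbb Eu_j=\mathbb E\Big[\sum_{j\ge1}(L-E_j)_+-\sum_{j=1}^L(L-E_j)\Big]=O(L^{2h}). \tag{20}$$

Indeed, the two sums differ by $|\nu(L)|$ terms, each of size at most $|E_L-L|$. The analogous estimate holds for $j\le0$.

Now choose an independent integer $l$ uniformly from $1,\dots,\lceil n\rceil$, and relabel so that $E_l\le l<E_{l+1}$. This does not change the law of $S$. By stationarity, the new $\mathbb Eu_j$ is an average of $\lceil n\rceil$ consecutive old ones. Hence (19) and (20) give

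$$|\mathbb Eu_j|\le C\min\big\{(n+|j|)^h,\ n^{-1}(n+|j|)^{2h}\big\}. \tag{21}$$

Take $\varepsilon$ small, $\vartheta=1-\varepsilon$ and $\lambda=n^{h-1+\varepsilon}$. For large $p$, summing (19) gives $\mathbb E\|u\|^p\le C_pn^{1+(h-1)p}$. So $\|u\|$ is $O(\lambda)$ in every $L^p$, and the event $\|u\|>\delta/4$ is negligible.

If $h\le1/2$, take the geometric mean of the two bounds in (21), with weights $2-2\vartheta$ and $2\vartheta-1$. This gives

$$\|\mathbb Eu\|\le Cn^{(2h-2)\vartheta}\le C\lambda^2. \tag{22}$$

If $h>1/2$, we use only $\|\mathbb Eu\|\le C\lambda$.

### C. Averaging over the spectrum

For $r=0,1,2$, put

$$\ell_r=(-n)^r\mu_u^{(r)}(n)-\delta_{r0}=-\int\varphi_r'(E)\,\nu(E)\,dE,$$

where

$$\varphi_r(E)=\frac{r!\,n^r}{(n+i\pi E)^{r+1}}=2\int_0^\infty(2n\tau)^re^{-2n\tau}e^{-2\pi iE\tau}\,d\tau.$$

The integrals against $\nu$ converge in $L^2$ because $h<1$. The Fourier transforms of the $\varphi_r$ are supported on one half line. The spectral representation of $\nu$ therefore gives

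$$\mathbb E\ell_r=0,\qquad\mathbb E\ell_r\ell_{r'}=0,\qquad\mathbb E\ell_r\overline{\ell_{r'}}=4\int_0^\infty(2n\tau)^{r+r'}e^{-4n\tau}\kappa(d\tau). \tag{23}$$

Expanding the fixed-point equation and (15) with the help of (11), we get

$$m_*-1=\ell_0+b_1\ell_0\ell_1+\dots,\qquad\theta_*=\ell_1+b_2\ell_0\ell_2+b_3\ell_1^2+\dots$$

The coefficients $b_i$ are deterministic and bounded, and the remainders are $O(\|u\|^3+e^{-cn})$. By (23), only the mixed second-order terms in $F_*$ survive averaging. Define

$$I_r=\int_0^\infty(\pi\Xi\tau)^re^{-4n\tau}\kappa(d\tau).$$

Up to $O(\lambda^3)$, we then have

$$\mathbb E|m_*-1|^2=4I_0,\qquad\mathbb E\,P_*\overline{(m_*-1)}=4\delta_{\beta1}I_1,\qquad\mathbb E|P_*|^2=4\delta_{\beta1}I_2.$$

Introduce the channel parameters

$$\bar s=\sum_cw_cs_c,\qquad\varsigma^2=\sum_cw_c(s_c-\bar s)^2,\qquad B=s_a+s_b-\bar s. \tag{24}$$

Since $\rho_c'(1)=-(1-s_c)/2$, differentiating (16) at $m=1$ gives $\partial_m\log V_*=B/2$ and $\partial_m\partial_{\bar m}\log V_*=-(1+\varsigma^2)/4$. Thus

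$$\partial_mV_*=\frac B2,\qquad\partial_m\partial_{\bar m}V_*=\frac{B^2-1-\varsigma^2}4.$$

Let $\zeta$ be a standard circular Gaussian, and set

$$\mathcal C_f(I)=\mathbb E\Big[(B^2-1-\varsigma^2)I_0\,\Delta f+(B^2I_0+\delta_{\beta1}I_2)\,\Delta^2f+\delta_{\beta1}BI_1\,\Delta(\partial^2+\bar\partial^2)f\Big](\zeta). \tag{25}$$

Taylor's formula gives $\mathbb EF_*(u)=F_*(0)+\mathcal C_f(I)+O(\lambda^3)$. Combining this with (18) and (22), and renaming $\varepsilon$, we obtain

$$\mathbb Ef(Z_{ab})=F(0)+\mathcal C_f(I)+O(\Xi^{-e_h+\varepsilon}), \tag{26}$$

where

$$e_h=\begin{cases}\frac52-2h,&h\le\frac12,\\[2pt]\min\{\frac32-h,\ 3-3h\},&h>\frac12.\end{cases}$$

The error depends on the spectrum only through $h$ and the constants in (S).

### D. Elimination of the constant

To identify $F(0)$, we apply (26) to a spectrum that produces the Heidelberg distribution. Let $U$ belong to the circular ensemble of dimension $N_0$, with eigenphases $\phi_j$, counting Kramers pairs once. Consider the periodic spectrum $N_0\phi_j/2\pi+N_0\mathbb Z$.

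This spectrum satisfies (S) for every $h>0$, uniformly in $N_0$. For $\beta=2$, the count in an interval of length $L\le N_0$ is a sum of independent Bernoulli variables [18], with variance $O(\log(2+L))$ [19]. Alternate points of the union of two independent COE spectra form a CUE spectrum, and alternate points of a COE spectrum of even dimension form a CSE spectrum [19]. With Jensen's inequality, these relations transfer the moment bounds to $\beta=1,4$.

Its form factor has mass $N_0^{-2}\mathbb E|\operatorname{Tr}U^r|^2$ at $r/N_0$ for $r\ne0$. The exact trace formulae [20] give

$$\mathbb E|\operatorname{Tr}U^r|^2=\frac{2r}\beta\big(1+O(r/N_0)\big),\qquad1\le r\le N_0/2.$$

The range $\tau>1/2$ contributes exponentially little to $I_r$. As $N_0\to\infty$, we may therefore replace $\kappa(d\tau)$ by $(2/\beta)\tau\,d\tau$, with error $O(n^{-3})$.

To identify the limit of $S$, give all periodic images of a level the same couplings as the image nearest zero. This changes $x^{-1/2}Kx^{-1/2}$ by a centred matrix whose entries have variance $O(1/N_0)$. Summing over the images leaves

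$$-N_0^{-1}g^\dagger\operatorname{diag}\big(\cot(\phi_j/2)\big)g.$$

Here $g^\dagger g/N_0\to1$, and the polar factor of $g$ is a Haar isometry. So, up to factors tending to the identity, this matrix has the law of an $M\times M$ corner of the Cayley transform of a circular matrix. Such a corner is itself the Cayley transform of a circular matrix of dimension $M$ [16]. The limit of $S$ is thus the Heidelberg distribution.

Subtracting the two instances of (26) proves the main result.

**Theorem 2.** *Let $\beta\in\{1,2,4\}$, let the spectrum satisfy (S), and let the couplings be admissible. Put*

$$J_r=\int_0^\infty(\pi\Xi\tau)^re^{-4n\tau}\Big[\kappa(d\tau)-\frac2\beta\,\tau\,d\tau\Big], \tag{27}$$

$$c_1=(B^2-1-\varsigma^2)J_0,\qquad c_2=B^2J_0+\delta_{\beta1}J_2,\qquad c_3=\delta_{\beta1}BJ_1.$$

*Then for every test function $f$ and every $\varepsilon>0$,*

$$\mathbb Ef(Z_{ab})-\mathbb E_{\rm H}f(Z_{ab})=\mathbb E\big[c_1\Delta f+c_2\Delta^2f+c_3\Delta(\partial^2+\bar\partial^2)f\big](\zeta)+O(\Xi^{-e_h+\varepsilon}), \tag{28}$$

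*uniformly in the couplings and in $a\ne b$.*

By (23) and (S), the $J_r$ are $O(\Xi^{2h-2})$. Since $e_h>2-2h$, the remainder lies below this scale by a power of $\Xi$.

## V. Cross-section distribution and elastic enhancement

We now integrate by parts in (28). The following identities for densities hold against test functions, with the remainder of Theorem 2.

For the rescaled cross section $\sigma=|Z_{ab}|^2$,

$$p(\sigma)-p_{\rm H}(\sigma)\simeq e^{-\sigma}\big[c_1(\sigma-1)+c_2(\sigma^2-4\sigma+2)\big]. \tag{29}$$

Thus $c_1$ shifts the mean cross section and $c_2$ changes the shape of its distribution.

For $\xi=\sqrt2\operatorname{Re}Z_{ab}$ (upper sign) or $\xi=\sqrt2\operatorname{Im}Z_{ab}$ (lower sign),

$$p(\xi)-p_{\rm H}(\xi)\simeq\frac{e^{-\xi^2/2}}{\sqrt{2\pi}}\Big[\frac{c_1}2(\xi^2-1)+\frac{c_2\pm2c_3}4(\xi^4-6\xi^2+3)\Big]. \tag{30}$$

Unitarity gives the elastic channel as well. By (24), $\sum_bw_b(B^2-1-\varsigma^2)=-T_a$. Apply (28) with $f(z)=|z|^2$, multiply by $T_aw_b$, and sum over $b\ne a$. The omitted term $b=a$ lies within the remainder, so

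$$\operatorname{Var}S_{aa}-\operatorname{Var}_{\rm H}S_{aa}=T_a^2J_0+O(T_a\Xi^{-e_h+\varepsilon}). \tag{31}$$

## VI. Comparison of spectra

Call a spectrum *universal to order $r$* if the left side of (28) is $o(\Xi^{-r})$ for every test function and every admissible sequence of couplings. The *level compressibility* is

$$\chi=\lim_{\tau\downarrow0}\frac{\kappa((0,\tau])}\tau,$$

when this limit exists.

**Theorem 3.** *Assume (S).*

*(i) If $h\le1/2$, the spectrum is universal to order one if and only if $\chi$ exists and equals zero. Whenever $\chi$ exists, (28) holds with remainder $o(1/\Xi)$ and with*

$$J_0=\frac{\chi q}{2\pi\Xi},\qquad J_1=\frac{\chi q^2}{4\pi\Xi},\qquad J_2=\frac{\chi q^3}{4\pi\Xi},\qquad q=\frac{\pi\Xi}{2n}. \tag{32}$$

*(ii) If $h<1/4$, the spectrum is universal to order two if and only if $\kappa((0,\tau])\sim\tau^2/\beta$ as $\tau\downarrow0$.*

*Proof.* The remainder in (28) is $o(\Xi^{-1})$ in case (i) and $o(\Xi^{-2})$ in case (ii).

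Integrate (27) by parts and rescale $\tau$ by $n$. Since $\kappa((0,\tau])=O(\tau^2)$ at infinity, dominated convergence gives (32) up to $o(1/\Xi)$. Under the condition in (ii), it gives $J_r=o(\Xi^{-2})$. This proves sufficiency in both cases.

For necessity, take all $x_c=1$ and $f(z)=|z|^2$. Then $4n=2M$, and the main term of (28) is $-J_0$.

Universality to order one forces $\int_0^\infty e^{-2M\tau}\kappa(d\tau)=o(1/M)$. Hence $\kappa((0,1/M])=o(1/M)$, and $\chi=0$.

Universality to order two forces $\int_0^\infty e^{-t\tau}\kappa(d\tau)\sim2/(\beta t^2)$ along $t=2M$, and by monotonicity along all $t\to\infty$. By Karamata's Tauberian theorem [21], this is equivalent to $\kappa((0,\tau])\sim\tau^2/\beta$. ∎

We illustrate these results with three kinds of spectra.

*Picket fence.* Its form factor is supported on the nonzero integers, so $J_0=-1/(8\beta n^2)$ up to an exponentially small term. It reproduces the Heidelberg distribution through order $1/\Xi$ and departs from it at order $1/\Xi^2$.

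*Poisson levels.* Here $\chi=1$. Take $\beta=4$ and $x_a=x_b=1$, and let all other couplings tend uniformly to zero. Then $B\to-1$, $q\to1$ and $c_2\sim1/(2\pi\Xi)$. Ref. [7] gives $-1/(4\pi\Xi)$ for the coefficient of $\sigma^2e^{-\sigma}$ in $p_{\rm H}$. By (29), Poisson levels reverse its sign.

For $\beta=1,2$, the Heidelberg elastic enhancement factor $2\pi\Xi\operatorname{Var}_{\rm H}S_{aa}/T_a^2$ tends to $2/\beta$ [2,3]. If $T_a$ is bounded below, (31) and (32) raise it to

$$\frac2\beta+\chi q+o(1).$$

For Poisson levels and $\beta=1$, this recovers the known value $3$ at weak coupling [12] and gives $5/2$ at perfect coupling.

*Clustered levels.* Suppose (S) holds with $h>1/2$ and $\kappa((0,\tau])$ is of order $\tau^{2-2h}$ near zero. Then $c_2-c_1=(1+\varsigma^2)J_0+\delta_{\beta1}J_2$ is of order $\Xi^{2h-2}$. The Gaussian limit persists, but the deviation from the Heidelberg distribution decays more slowly than $1/\Xi$.

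## VII. Conclusion

For Gaussian couplings satisfying (2), successive orders of the Ericson transition measure different properties of the spectrum. The Gaussian law and its Lorentzian correlations require only a uniform level density in the sense of (D). Under the fluctuation bounds of Theorem 3, the first correction measures the level compressibility, and the second detects the Wigner–Dyson ramp. Among stationary spectra with at most Poissonian fluctuations, agreement with the Heidelberg distribution through order $1/\Xi$ therefore shows that a spectrum is incompressible, but does not distinguish chaotic levels from a picket fence.

We have not treated non-Gaussian couplings or pointwise convergence of densities.

## References

1. T. Ericson, Phys. Rev. Lett. **5**, 430 (1960).
2. G. E. Mitchell, A. Richter and H. A. Weidenmüller, Rev. Mod. Phys. **82**, 2845 (2010).
3. Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.
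4. S. Kumar et al., Phys. Rev. Lett. **111**, 030403 (2013); A. Nock, S. Kumar, H.-J. Sommers and T. Guhr, Ann. Phys. **342**, 103 (2014).
5. N. Gluth and T. Guhr, arXiv:2609.37696.
6. S. Köhnes, J. Che, B. Dietz and T. Guhr, arXiv:2603.12068.
7. S. Köhnes and T. Guhr, arXiv:2610.00624.
8. S. Köhnes and T. Guhr, arXiv:2610.25103.
9. D. M. Brink and R. O. Stephen, Phys. Lett. **5**, 77 (1963).
10. D. Agassi, H. A. Weidenmüller and G. Mantzouranis, Phys. Rep. **22**, 145 (1975).
11. T. Gorin and T. H. Seligman, Phys. Rev. E **65**, 026214 (2002).
12. Y. A. Kharkov and V. V. Sokolov, Phys. Lett. B **718**, 1562 (2013).
13. G. L. Celardo, F. M. Izrailev, V. G. Zelevinsky and G. P. Berman, Phys. Rev. E **76**, 031119 (2007); S. Sorathia et al., Europhys. Lett. **88**, 27003 (2009).
14. M. Aizenman and S. Warzel, Probab. Theory Relat. Fields **163**, 61 (2015).
15. V. A. Marchenko and L. A. Pastur, Math. USSR Sb. **1**, 457 (1967).
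16. P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995).
17. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
18. J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, Probab. Surv. **3**, 206 (2006).
19. M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004).
20. F. Haake, M. Kuś, H.-J. Sommers, H. Schomerus and K. Życzkowski, J. Phys. A **29**, 3641 (1996).
21. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Sec. XIII.5.
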